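# The Nested Markov Property Is Complete for Gaussian Margins of Hidden Variable DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The observed margin of a directed acyclic graph (DAG) with hidden variables satisfies the nested Markov property. Shpitser, Evans and Richardson showed that the Gaussian distributions with this property form the linear structural equation model (SEM) of a maximal arid graph. This is an outer bound on the Gaussian distributions that the DAG can generate. It leaves open how much of the SEM is attained, since the arid graph may have many edges that the DAG lacks.

We prove a converse for every hidden variable DAG. Each member of the SEM with diagonally dominant error covariance, whatever its regression coefficients, is exactly the margin of a nonlinear system on the original DAG. Hence the Gaussian margins have the dimension of the Gaussian nested model and satisfy no further equality constraints. We also show that a maximal arid graph describes the Gaussian margins of all DAGs projecting to it if and only if it has no bidirected cycle. When all its vertices are fixable, we determine the inequality constraints up to their boundary.

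## 1 INTRODUCTION

DAGs with hidden variables are a standard language for causal hypotheses. To test such a hypothesis, one needs to know which distributions it permits on the observed variables. For a DAG $\mathcal D$ we write $\mathcal P_m(\mathcal D)$ for this set, the *marginal model*. Neither the hidden variables nor the form of the mechanisms is restricted [5].

The marginal model is hard to describe, and is usually approximated using the latent projection of $\mathcal D$, an acyclic directed mixed graph (ADMG) $\mathcal G$ on the observed vertices. The nested Markov model $\mathcal P_n(\mathcal G)$ collects the conditional independences and Verma constraints implied by $\mathcal D$ [13]. The linear SEM $\mathcal P_{\rm sem}(\mathcal G)$ consists of the Gaussian distributions with covariance

$$\Sigma=(I-B)^{-T}\Omega(I-B)^{-1}.$$

Here $B$ is supported on the directed edges, and $\Omega$ is positive definite with off-diagonal entries supported on the bidirected edges.

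Let $\mathcal N$ be the set of centered nonsingular Gaussian distributions. The main theorem of Shpitser, Evans and Richardson [14] is that $\mathcal P_n(\mathcal G)\cap\mathcal N=\mathcal P_{\rm sem}(\mathcal G^\dagger)$, where $\mathcal G^\dagger$ is the *maximal arid projection* of $\mathcal G$. It does not say which of these distributions $\mathcal D$ can generate. Linear mechanisms stay within $\mathcal P_{\rm sem}(\mathcal G)$, which may obey many more polynomial constraints [3, 15]. With $k$ observed variables, the dimension of $\mathcal P_{\rm sem}(\mathcal G)$ can be of order $k$ while that of $\mathcal P_{\rm sem}(\mathcal G^\dagger)$ is of order $k^2$.

Several results bear on this question. Evans [6] proved that the marginal and nested models have equal dimension for discrete variables. Fox, Käufl and Drton [8] determined which chain graph SEMs equal some linear Gaussian hidden variable model, and asked what happens with non-Gaussian hidden variables. Kela et al. [10] characterized the attainable covariance matrices when no observed variable causes another. Gunsilius [9] proved Pearl's conjecture [12] that the instrumental variable graph imposes no constraint when the treatment is continuous. Closest to our work, Evans [7] showed that any *one* pair of vertices adjacent in $\mathcal G^\dagger$ can be given an arbitrary joint distribution, with the other variables independent.

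We realize all the edges of $\mathcal G^\dagger$ simultaneously, while keeping the joint distribution exactly Gaussian. Let $\mathcal P_{\rm dd}(\mathcal G^\dagger)$ be the part of $\mathcal P_{\rm sem}(\mathcal G^\dagger)$ in which $B$ is arbitrary and $\Omega$ is strictly diagonally dominant after rescaling. Our main result is that, for every $\mathcal D$,

$$\mathcal P_{\rm dd}(\mathcal G^\dagger)\ \subseteq\ \mathcal P_m(\mathcal D)\cap\mathcal N\ \subseteq\ \mathcal P_n(\mathcal G)\cap\mathcal N\ =\ \mathcal P_{\rm sem}(\mathcal G^\dagger).$$

The first set is open in the last. So the parameterization of [14] has no superfluous parameter, and the nested Markov property is complete for Gaussian equality constraints.

We then study the inequality constraints. There are none if $\mathcal G^\dagger$ has no bidirected cycle, and no weaker condition on $\mathcal G^\dagger$ guarantees this. If every vertex of $\mathcal G^\dagger$ is fixable, they are given, up to the boundary, by an explicit semidefinite decomposition of $\Omega$.

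Section 2 reviews the graphical background, and Section 3 the marginal model. Section 4 builds mechanisms on $\mathcal D$ that imitate the edges of $\mathcal G^\dagger$. Section 5 deduces completeness, and Section 6 treats inequality constraints. Examples and discussion follow in Sections 7 and 8.

## 2 PRELIMINARIES

Let $\mathcal G$ be an ADMG with vertex set $V$. We write $\mathrm{pa}(S)$ and $\mathrm{an}(S)$ for the parents and ancestors of members of $S$, with $S\subseteq\mathrm{an}(S)$. Notation without a subscript refers to $\mathcal G$. *Siblings* are vertices joined by a bidirected edge, and *districts* are the components of the bidirected part. A set $S$ is *ancestral* if $\mathrm{pa}(S)\subseteq S$, and *connected* if the induced subgraph $\mathcal G_S$ has one district.

### 2.1 Nested Models And Arid Graphs

A vertex $r$ is *fixable* if none of its strict descendants is in its district. Fixing $r$ deletes the edges with an arrowhead at $r$, and divides the current density by the conditional density of $X_r$ given its non-descendants. A set $S$ is *reachable* if the other vertices can be fixed in succession. The result is a kernel $q_S(x_S\mid x_{V\setminus S})$.

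A density is in $\mathcal P_n(\mathcal G)$ if the following holds for every connected reachable $S$, with last vertex $v$ in a topological order. Under $q_S$, the conditional density of $X_v$ given all other variables depends only on $x_{S\cup\mathrm{pa}(S)}$.

Let $\langle A\rangle$ be the smallest reachable superset of $A$. The graph is *arid* if $\langle v\rangle=\{v\}$ for all $v$. The projection $\mathcal G^\dagger$ has the edge $v\to w$ when $v\in\mathrm{pa}(\langle w\rangle)$. Among the remaining pairs, it has $v\leftrightarrow w$ when $\langle v,w\rangle$ is connected. An arid graph is a *maximal arid graph* (MArG) exactly when it equals its projection.

**Theorem 1** ([14], Propositions 15 and 21, Theorem 35). *The graph $\mathcal G^\dagger$ is a MArG with the same ancestral relations as $\mathcal G$, and $\mathcal P_n(\mathcal G)\cap\mathcal N=\mathcal P_{\rm sem}(\mathcal G^\dagger)$.*

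The parameters $(B,\Omega)$ of a member of $\mathcal P_{\rm sem}(\mathcal G^\dagger)$ are unique [2]. They are also continuous in $\Sigma$. Indeed, fixing is continuous in $\Sigma$, and by Lemma 33 of [14], fixing every vertex of $\mathcal G^\dagger$ except $v$ leaves the kernel $N(\sum_u b_{uv}x_u,\omega_{vv})$.

### 2.2 Hulls

It is convenient to use the form of closure adopted in [7]. The *hull* $[A]$ is the largest set $S\supseteq A$ in which every vertex has both a directed path and a bidirected path to $A$ within $S$. Paths of length zero are allowed. The hull is computed from $V$ by alternately discarding the vertices that lack each kind of path. Concatenating paths shows that $A\subseteq[A']$ implies $[A]\subseteq[A']$.

**Lemma 2.** *If either $\langle A\rangle$ or $[A]$ is connected, then the two are equal. In particular $\langle v\rangle=[v]$.*

*Proof.* Once the complement of $\langle A\rangle$ is fixed, no vertex of $\langle A\rangle\setminus A$ is fixable. So each has a strict descendant in its district of $\mathcal G_{\langle A\rangle}$. Repeating this step leads to $A$, and hence $\langle A\rangle\subseteq[A]$. It follows that $[A]$ is connected whenever $\langle A\rangle$ is.

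Suppose $[A]$ is connected. Every vertex of $[A]\setminus A$ has a child in $[A]$, so it cannot be the first member of $[A]$ to be fixed. Thus $[A]\subseteq\langle A\rangle$. □

We may therefore use hulls in the definitions of aridity and of $\mathcal G^\dagger$.

## 3 HIDDEN VARIABLE MODELS

Let $\mathcal D$ be a DAG whose observed vertices are $V$. The model $\mathcal P_m(\mathcal D)$ consists of the laws of $X_V$ under equations $X_t=f_t(X_{\mathrm{pa}_{\mathcal D}(t)},U_t)$, with measurable $f_t$ and independent $U_t$. Observed variables are real. All others take values in arbitrary standard Borel spaces.

For observed $t$, put $F_t=\{t\}$. For hidden $t$, let $F_t$ be the set of observed vertices reached from $t$ by a directed path whose internal vertices are hidden. We call $U_t$ a *source attached to* the vertices of $F_t$, and write $U_{(S)}$ for the sources attached to some vertex of $S$. The latent projection $\mathcal G$ has $v\to w$ if $\mathcal D$ has a directed path from $v$ to $w$ whose internal vertices are hidden. It has $v\leftrightarrow w$ if $v$ and $w$ share a source.

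As in [5], $\mathcal P_m(\mathcal D)$ is the set of laws of *systems*

$$X_v=g_v(X_{\mathrm{pa}(v)},U_{(v)}),\qquad v\in V.\tag{1}$$

For one inclusion, substitute out the hidden variables. For the other, let each hidden variable record all its inputs.

**Lemma 3.** *Let $P$ and $P\cup\{r\}$ be ancestral, with $r\notin P$. Suppose no source is attached both to $S$ and to the district of $r$ in $\mathcal G_{P\cup\{r\}}$. Then $X_r\perp\!\!\!\perp U_{(S)}\mid X_P$.*

*Proof.* In the DAG on the sources and $V$ given by (1), consider a path from $r$ to a source that is d-connecting given $P$. Its observed vertices lie in $P\cup\{r\}$. Those in $P$ are colliders, and $r$ has no child in $P$. So the path alternates between observed vertices and sources, and its last source is attached to the district of $r$ in $\mathcal G_{P\cup\{r\}}$. □

The nested Markov property of margins is due to [13]. We prove the case we need, because our systems need not have a joint density over the observed and hidden variables.

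**Proposition 4.** $\mathcal P_m(\mathcal D)\cap\mathcal N\subseteq\mathcal P_n(\mathcal G)$.

*Proof.* Take a system with Gaussian density $p$. Let $r$ be fixable, with non-descendants $P$ and strict descendants $S$. Replace $X_r$ by a fresh variable with standard normal density $\varphi$. This gives a system on the graph obtained by fixing $r$.

We have $X_r\perp\!\!\!\perp U_{(S)}\mid X_P$ in the old system by Lemma 3, and in the new one by construction. The pair $(X_P,U_{(S)})$ is unchanged, and $X_S$ is the same function of $(X_P,X_r,U_{(S)})$. So one kernel gives the law of $X_S$ given $(X_P,X_r)$ in both systems. Since $(X_P,X_r)$ has a positive density in both, the new system has the Gaussian density $p(x_V)\varphi(x_r)/p(x_r\mid x_P)$.

Now let $S$ be any reachable set. By iteration, $q_S$ is the conditional density of $X_S$ when all other variables are replaced by fresh independent ones. By (1), it depends only on $x_{S\cup\mathrm{pa}(S)}$. □

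## 4 SIMULATING THE ARID PROJECTION

Evans [7] creates dependence along one edge of $\mathcal G^\dagger$ by passing masked sums through intermediate vertices. We use the same masks. In our setting, however, each intermediate vertex must serve many edges and also obey its own Gaussian equation.

Section 4.1 places the sums in the digits of a Gaussian variable, at the cost of small errors. Section 4.2 produces exact distributions from symbols that are occasionally erased. Section 4.3 converts the errors into such erasures and assembles the system.

### 4.1 Writing In The Digits Of A Gaussian

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$. Let $\|y\|$ be the distance from $y$ to the nearest integer. The point of the next lemma is that the reading maps $m_n$ do not depend on the mean.

**Lemma 5.** *Let $\delta,\gamma_1,\gamma_2,\ldots$ be positive. There are measurable maps $m_n:\mathbb R\to\mathbb T$ and $\psi$ with the following property. If $R,T_1,T_2,\ldots$ are independent uniforms on $\mathbb T$, then for every $\mu\in\mathbb R$ the variable $X=\psi(\mu,T,R)$ has law $N(\mu,\delta^2)$, and almost surely*

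$$\|m_n(X)-T_n\|\le\gamma_n\quad\text{for all }n\ge1.$$

*Proof.* Under $N(\mu,\delta^2)$, the density of the fractional part is a translate of one smooth, positive, periodic function. So there is a constant $c$, independent of $\mu$, such that its conditional law on any interval of length $\lambda$ is within $c\lambda$ of uniform in total variation.

Choose integers $M_0,M_1,\ldots\ge2$ with $c/M_{n-1}+1/M_n\le\gamma_n$ for $n\ge1$. Expand

$$x=\lfloor x\rfloor+\sum_{n\ge0}\frac{d_n(x)}{M_0\cdots M_n},\qquad d_n(x)\in\{0,\ldots,M_n-1\},$$

and put $m_n(x)=d_n(x)/M_n$. Let $H_n(d)$ be the probability under $N(\mu,\delta^2)$ that $d_n<d$, given $d_0,\ldots,d_{n-1}$. These digits confine the fractional part to an interval of length at most $1/M_{n-1}$. Hence $|H_n(d)-d/M_n|\le c/M_{n-1}$.

To define $\psi$, split $R$ into two independent uniforms, and use the first to draw $d_0$. For $n\ge1$, choose $d_n$ so that $H_n(d_n)\le T_n<H_n(d_n+1)$. Use the second uniform to draw the integer part given the fractional part. The result has law $N(\mu,\delta^2)$, and $|T_n-d_n/M_n|\le c/M_{n-1}+1/M_n$. □

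### 4.2 Exact Simulation Despite Erasures

Two parties with perfectly shared randomness can sample a bivariate density by decomposing it into uniform laws on rectangles, as in [11]. We adapt this idea by correcting, at each stage, the errors of the earlier stages.

**Lemma 6.** *Let $\pi$ be a continuous positive density on $\mathbb R^2$. There are positive integers $k_j$ and numbers $\theta_j\in(0,1)$, for $j\ge0$, with the following property. Suppose one party sees independent symbols $A_j$, uniform on $\{0,\ldots,k_j-1\}$. A second party sees the same symbols, except that $A_j$ is replaced by an erasure mark with probability $\theta_j$, independently of everything else. Then, using private randomness, the parties can each compute a real number so that the pair has density $\pi$.*

*Proof.* Call a density *simple* if it is a finite mixture of uniform densities on bounded rectangles. Put $c_j=1-2^{-j}$. Before stage $j$, the parties will hold a pair with a simple density $\nu_j$ such that $c_j\nu_j\le\pi$ almost everywhere. They begin with independent uniforms on $[0,1]$.

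The function $\rho=(\pi-c_j\nu_j)/(1-c_j)$ is a locally bounded density, continuous off finitely many lines. For any $\varepsilon>0$, normalizing a lower Riemann approximation gives a simple density $\sigma\le(1+\varepsilon)\rho$ with rational mixture weights.

Choose $k_j$ so that $A_j$ encodes "keep" with probability $c_j$, and otherwise names a rectangle of $\sigma$ according to its weight. A party that sees a rectangle redraws its number uniformly from its own side of that rectangle. A party that sees "keep" or an erasure does nothing. With superscripts denoting marginals, the new density is

$$\nu_{j+1}=c_j\nu_j+(1-c_j)\left\{(1-\theta_j)\sigma+\theta_j\,\sigma^{(1)}\otimes\nu_j^{(2)}\right\}.$$

This density is simple. The product density is bounded and compactly supported, so it is at most $\kappa\pi$ for some finite $\kappa$. Thus $\nu_{j+1}\le(1+\varepsilon+\theta_j\kappa)\pi$. Choosing first $\varepsilon$ and then $\theta_j$ small enough gives $c_{j+1}\nu_{j+1}\le\pi$.

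Stage $j$ changes the pair with probability at most $2^{-j}$. Almost surely the pair is eventually constant, and each party outputs its limit. The law of the output is the total variation limit of the $\nu_j$. This limit is $\pi$, because $c_j\nu_j\le\pi$ and $c_j\to1$. □

### 4.3 All Edges Can Be Simulated At Once

For each source, define

$$F_t^+=\{v\in V: F_t\cap[v]\ne\emptyset\}.$$

**Proposition 7.** *Take a random vector $L_t$ for each source. For each bidirected edge $e=\{v,w\}$ of $\mathcal G^\dagger$, take a pair $Z^e=(Z^e_v,Z^e_w)$ with a continuous positive density. Take standard normal variables $\eta_v$, and let all these objects be independent. Put*

$$J_v=\left(X_{\mathrm{pa}_{\mathcal G^\dagger}(v)},\ (L_t:v\in F_t^+),\ (Z^e_v:e\ni v)\right).$$

*For any measurable functions $h_v$ and any $\delta>0$, the law defined by $X_v=h_v(J_v)+\delta\eta_v$ belongs to $\mathcal P_m(\mathcal D)$.*

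*Proof.* Fix a topological order $\prec$. We construct a system of the form (1), and then check its law.

*Jobs.* Each job has a set of vertices called its team, one or two roots, and a tolerance.

- **Transfers.** For each $w$ and each $s\in[w]\setminus\{w\}$, encode $(X_{\mathrm{pa}(s)},(L_t:s\in F_t))$ as an infinite bit sequence by a Borel injection. Each bit gives a job with sender $s$, team $[w]$, root $w$ and tolerance $1/(5|V|)$.
- **Keys.** For each bidirected edge $e=\{v,w\}$ of $\mathcal G^\dagger$, with $v\prec w$, apply Lemma 6 to the density of $Z^e$. A stage with parameters $k,\theta$ gives a job with team $[v,w]$, first root $v$, second root $w$ and tolerance $\theta/(2k|V|)$.

If there are no jobs, the given equations already have the form (1). Otherwise number the jobs $n=1,2,\ldots$, and apply Lemma 5 to $\delta$ and their tolerances $\gamma_n$.

The team $S_n$ is connected. Each of its non-roots $u$ has a child in $S_n$; choose one and call it $c_n(u)$. The root called $w$ above is therefore the last vertex of $S_n$, and we denote it by $w_n$.

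*Masks.* Choose a bidirected spanning tree of $\mathcal G_{S_n}$. Give each tree edge an independent uniform element of $\mathbb T$, carried by a source common to its ends. Count this element positively at one end and negatively at the other, and let $\xi_{s,n}$ be the total at $s$. Then $\sum_{s\in S_n}\xi_{s,n}=0$.

Call an index $(s,n)$ *free* if $s\in S_n\setminus\{w_n\}$. Rooting the tree at $w_n$ shows that the free masks are a triangular transformation of the edge variables, with diagonal entries $\pm1$. They are therefore independent uniforms.

The source $U_t$ also carries $L_t$. The source $U_s$ of an observed vertex carries all its private random numbers.

*Equations.* For each team containing it, vertex $s$ computes in $\mathbb T$

$$Y_{s,n}=\xi_{s,n}+\sum_{u:\,c_n(u)=s}m_n(X_u)+\tfrac12\beta_n\mathbf 1\{s\text{ is the sender of }n\}.\tag{2}$$

Here $\beta_n$ is the bit of a transfer, and $\beta_n=0$ for a key. If $s$ is a non-root member of $S_n$, it sets $T_{s,n}=Y_{s,n}$. For every other $n$, it takes $T_{s,n}$ to be a private uniform. Roots act as follows.

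- The root $w$ of a transfer reads $0$ if $\|Y_{w,n}\|<1/4$, and $1$ otherwise.
- The first root $v$ of a key writes $kY_{v,n}=A_n+\Psi_n$, with integer part $A_n$ and fractional part $\Psi_n$. It reads $A_n$.
- The second root $w$ represents $-Y_{w,n}$ in $[0,1)$ and multiplies by $k$. Let $\Phi_n$ be the fractional part of the product. It reads the integer part if $\|\Phi_n\|>\theta/2$, and an erasure otherwise.

Vertex $s$ decodes its transfers, using a default value if a bit sequence is invalid, and applies Lemma 6 to its keys. Together with its own inputs, this gives a candidate $\hat J_s$ for $J_s$. With a private uniform $R_s$, it outputs

$$X_s=\psi\left(h_s(\hat J_s),T_s,R_s\right).$$

This is a system of the form (1).

*Step 1: the transmitted values are uniform.* Let $Q$ collect the $L_t$ and all private random numbers. Condition on $Q$ and on the free masks of the vertices before $s$. This determines every earlier $X_u$, since a non-free mask is minus a sum of earlier free masks. By (2), the free $Y_{s,n}$ are then fixed translates of the free masks of $s$.

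Hence all free $Y_{s,n}$ are independent uniforms, independent of $Q$. Moreover, $(T_s,R_s)$ consists of independent uniforms and is independent of $\hat J_s$. This is because $\hat J_s$ is determined by the earlier free masks, the part of $Q$ outside $(T_s,R_s)$, and the values $Y_{s,n}$ for which $s$ is a first root.

*Step 2: every reading is correct or erased.* Summing (2) over the team gives

$$\sum_{\text{roots }s}Y_{s,n}=\tfrac12\beta_n+E_n,\qquad E_n=\sum_{\text{non-roots }u}\left(m_n(X_u)-T_{u,n}\right).$$

By Step 1 and Lemma 5, almost surely $\|E_n\|\le|V|\gamma_n$ for all $n$.

For a transfer, $\|E_n\|\le1/5$, so the bit is read correctly. Thus $w$ recovers $X_{\mathrm{pa}([w])}=X_{\mathrm{pa}_{\mathcal G^\dagger}(w)}$ and every $L_t$ with $w\in F_t^+$.

For a key, $Y_{v,n}$ and $-Y_{w,n}$ differ by at most $\theta/(2k)$. If there is no erasure, then $-Y_{w,n}$ is farther than this from every multiple of $1/k$, so $w$ reads $A_n$. In all cases $\Phi_n=\Psi_n-kE_n$ in $\mathbb T$.

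*Step 3: erasures are independent.* By Step 1, the $\Psi_n$ are independent uniforms, independent of $\Xi=(Q,T,A)$. By Step 2 and induction along $\prec$, each $X_s$ is almost surely a function of $\Xi$ and of those $\Psi_n$ with $w_n\preceq s$. So $E_n$ is a function of $\Xi$ and of those $\Psi_{n'}$ with $w_{n'}\prec w_n$.

Take the keys in groups, in the order of their second roots. Given $\Xi$ and the earlier groups, the $\Phi_n$ in a group are fixed translates of its $\Psi_n$. Hence the $\Phi_n$ are independent uniforms, independent of $\Xi$. Each symbol is therefore erased independently, with its prescribed probability $\theta$.

*Step 4: the law.* By Lemma 6, the computed pairs $Z^e$ have the required densities. By Steps 1 and 3, the objects $L_t$, $Z^e$ and $(T_s,R_s)$ are mutually independent. By Step 2, $\hat J_s=J_s$ almost surely. So, given $L$, $Z$ and the earlier observed variables, $X_s$ has law $N(h_s(J_s),\delta^2)$. □

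## 5 THE NESTED MARKOV PROPERTY IS COMPLETE FOR GAUSSIANS

**Definition 8.** Let $\mathcal K(\mathcal D)$ be the cone of sums of positive semidefinite $V\times V$ matrices, each supported on one set $F_t^+$ or on the two ends of one bidirected edge of $\mathcal G^\dagger$.

Let $\mathcal P_{\rm dd}(\mathcal G^\dagger)$ consist of the members of $\mathcal P_{\rm sem}(\mathcal G^\dagger)$ for which there are numbers $d_v>0$ with

$$d_v\omega_{vv}>\sum_{w\ne v}d_w|\omega_{vw}|\qquad\text{for all }v.\tag{3}$$

We can now prove the main result.

**Theorem 9.** *Let $\mathcal D$ be any hidden variable DAG, with latent projection $\mathcal G$. A member of $\mathcal P_{\rm sem}(\mathcal G^\dagger)$ belongs to $\mathcal P_m(\mathcal D)$ whenever $\Omega-\varepsilon I\in\mathcal K(\mathcal D)$ for some $\varepsilon>0$. Moreover,*

$$\mathcal P_{\rm dd}(\mathcal G^\dagger)\subseteq\mathcal P_m(\mathcal D)\cap\mathcal N\subseteq\mathcal P_n(\mathcal G)\cap\mathcal N=\mathcal P_{\rm sem}(\mathcal G^\dagger).$$

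*Proof.* Decompose $\Omega-\varepsilon I$ as in Definition 8. Move a small part of $\varepsilon I$ into each edge block, making every such block positive definite. Since $v\in F_v^+$, any surplus on the diagonal can be put into the source blocks. We obtain

$$\Omega=\sum_t\Omega_t+\sum_e\Omega_e+\delta^2I,\qquad\delta>0.$$

Apply Proposition 7 with $L_t\sim N(0,\Omega_t)$, $Z^e\sim N(0,\Omega_e)$ and

$$h_v(J_v)=\sum_u b_{uv}X_u+\sum_{t:\,v\in F_t^+}(L_t)_v+\sum_{e\ni v}Z^e_v.$$

These equations define the linear SEM with parameters $(B,\Omega)$, which proves the first claim.

Under (3), we use the standard decomposition of a diagonally dominant matrix [1]. For each bidirected edge $\{v,w\}$, subtract from $\Omega$ the positive semidefinite block

$$\begin{pmatrix}|\omega_{vw}|d_w/d_v&\omega_{vw}\\ \omega_{vw}&|\omega_{vw}|d_v/d_w\end{pmatrix}.$$

A positive diagonal matrix remains, so the first claim applies. The other relations are Proposition 4 and Theorem 1. □

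**Corollary 10.** *The Gaussian margins of $\mathcal D$ contain a relatively open subset of $\mathcal P_n(\mathcal G)\cap\mathcal N$ that includes every point with diagonal $\Omega$. Their dimension is $|V|$ plus the number of edges of $\mathcal G^\dagger$. Any real analytic function on positive definite matrices that vanishes on their covariances vanishes on the whole Gaussian nested model.*

*Proof.* The parameterization by $(B,\Omega)$ is a homeomorphism. Condition (3) is open and holds for diagonal $\Omega$, which gives the first two claims. For the last, compose the function with the parameterization. The composite is analytic on a convex open domain and vanishes on a nonempty open subset, so it vanishes identically. □

## 6 INEQUALITY CONSTRAINTS

We first show that the cone in Theorem 9 is exact for a class of projections containing DAGs, bidirected graphs and mixed graphs without semi-directed cycles. We then determine which MArGs rule out inequality constraints altogether.

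### 6.1 Projections Whose Vertices Are All Fixable

We use Proposition 1 of [10] in the following form. Suppose each coordinate of a square integrable vector is a function of some of finitely many independent variables. Then its covariance is a sum of positive semidefinite matrices, each supported on the coordinates that use one of those variables.

**Theorem 11.** *If every vertex of $\mathcal G^\dagger$ is fixable in $\mathcal G^\dagger$, then every Gaussian margin of $\mathcal D$ has $\Omega\in\mathcal K(\mathcal D)$. Hence this condition defines the closure of $\mathcal P_m(\mathcal D)\cap\mathcal N$ in $\mathcal P_{\rm sem}(\mathcal G^\dagger)$.*

*Proof.* Let $\Delta$ be a district of $\mathcal G^\dagger$, and put $P=\mathrm{an}(\Delta)\setminus\Delta$. By fixability, $P$ is ancestral and contains the parents of $\Delta$ in both graphs. Hence the covariance of $X_\Delta$ given $X_P$ is the block $\Omega_\Delta$.

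Let $v\in\Delta$, and let $t\in P$ be a sibling in $\mathcal G$ of a member of $[v]$. Then $[v,t]$ is connected, so $t$ and $v$ are adjacent in $\mathcal G^\dagger$. The edge can only be $t\to v$. Thus $t$ has both a child and a sibling in $[v]$, which forces $t\in[v]$. By induction, any district of $\mathcal G_P$ containing a sibling of $v$ lies in $[v]$.

Group together the sources attached to each district of $\mathcal G_P$, and leave every other source in a group of its own. Given $X_P$, the groups are independent, by the path argument of Lemma 3. The members of $\Delta$ that use the group of a district $D$ all lie in $F_t^+$, for any $t\in D$. Those that use one of the remaining sources $U_t$ lie in $F_t\subseteq F_t^+$. Applying the quoted result conditionally on $X_P$ gives $\Omega_\Delta\in\mathcal K(\mathcal D)$. Summing over $\Delta$ proves the first claim.

The cone $\mathcal K(\mathcal D)$ is closed, since the trace of a sum bounds its summands. The second claim follows by applying Theorem 9 to $\Omega+\varepsilon I$. □

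### 6.2 Bidirected Cycles

For distinct vertices, write $v\sim w$ if $[v,w]$ is connected. In particular, siblings satisfy $v\sim w$.

**Lemma 12.** *Suppose a system has nonsingular law $N(0,\Omega)$, where $\omega_{vw}=0$ for distinct $v,w$ unless $v\sim w$.*

*(i) If $S=[A]$, then $U_{(S)}\perp\!\!\!\perp X_{\mathrm{pa}(S)\setminus S}$.*

*(ii) If $[a]=\{a\}$, $u\ne a$ and $u\not\sim a$, then $U_{(a)}\perp\!\!\!\perp(X_{\mathrm{pa}(a)},X_u)$.*

*Proof.* Call a pair $(S,W)$ of disjoint vertex sets *good* if

- $\mathrm{pa}(S)\subseteq S\cup W$;
- $[v,w]\subseteq S$ whenever $v\in S$, $w\in S\cup W$ and $v\sim w$;
- $U_{(S)}\perp\!\!\!\perp X_W$.

The pair $(V,\emptyset)$ is good. Replacing $S$ by an ancestral subset of $\mathcal G_S$ preserves all three conditions.

Suppose $(S,W)$ is good, and $S$ is partitioned into $D$ and $D'$ with no bidirected edge between them. We claim that $(D,W\cup D')$ is good. The first condition is immediate, and the second holds because a connected subset of $S$ lies in one part.

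For the third, note that the second condition for $(S,W)$ makes $X_W$, $X_D$ and $X_{D'}$ uncorrelated, and hence independent. The equations for $X_S$ form a system in which $X_W$ acts as one extra vertex, with no parents and its own source. Take $r\in D'$, and let $P$ be its predecessors in a topological order of $S$. Lemma 3 gives $X_r\perp\!\!\!\perp U_{(D)}\mid X_W,X_P$. The law of $X_r$ given $(X_W,X_P)$ depends only on $X_{P\cap D'}$, so

$$X_r\perp\!\!\!\perp U_{(D)}\mid X_W,X_{P\cap D'}.$$

Starting from $U_{(D)}\perp\!\!\!\perp X_W$ and adding the members of $D'$ in order proves the claim.

These two operations compute $[A]$ from $V$, which gives (i). For (ii), first reach a good pair $([a,u],W)$. Here $a$ and $u$ lie in different districts, so we may move the district of $u$ into $W$. Then continue the operations with target $\{a\}$. They end at a good pair $(\{a\},W')$ with $\mathrm{pa}(a)\cup\{u\}\subseteq W'$. □

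For linear models without directed edges, inequalities arising from cycles were studied in [4]. The next result allows directed edges and arbitrary mechanisms.

**Proposition 13.** *Suppose $\mathcal G$ is arid and every source is attached to at most two vertices. If $\mathcal G^\dagger$ has a bidirected cycle, then $\mathcal P_m(\mathcal D)\cap\mathcal N\ne\mathcal P_n(\mathcal G)\cap\mathcal N$.*

*Proof.* If $v\sim w$, then $v$ has no child in $[v,w]$. Otherwise $[v,w]\subseteq[w]$, contrary to aridity. So $\sim$ is exactly the bidirected adjacency of $\mathcal G^\dagger$.

*Choice of a cycle.* Choose a $\sim$-cycle $C$ whose hull $H=[C]$ is as small as possible, and among these choose a shortest one. Then $C$ has no chord. The set $H$ is connected, because it contains $[v,w]$ for each edge of $C$.

Call the childless vertices of $\mathcal G_H$ *sinks*. They lie in $C$, and by aridity there are at least two. Order $\mathcal G_H$ topologically with the sinks last. Let $a$ be the first vertex of $C$, and let $b'$ and $b$ be its neighbors on $C$, with $b'$ before $b$. No parent of $a$ lies in $C$.

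If $[a,b]=H$, the sinks are exactly $a$ and $b$. But then $b'$, which follows $a$, is also a sink, a contradiction. So $[a,b]$ is a proper subset of $H$, and by minimality it contains no $\sim$-cycle. It follows that $a\leftrightarrow b$ is an edge of $\mathcal G$, and is the only bidirected path from $a$ to $b$ within $[a,b]$.

*Choice of a distribution.* Let $\ell=|C|$. Let $K$ be the adjacency matrix of $C$, with the entries for $\{a,b\}$ negated, extended by zeros to $V$. Its largest eigenvalue is $2\cos(\pi/\ell)$. Deleting that edge leaves a path matrix $K_0$, whose largest eigenvalue is $2\cos(\pi/(\ell+1))$. Choose $\tau>0$ with $1/\tau$ strictly between these values.

Then $\Omega=I-\tau K$ is positive definite, while $I-\tau K_0$ is not positive semidefinite. By Theorem 1, $N(0,\Omega)\in\mathcal P_n(\mathcal G)$. Suppose that it is the law of a system. Note that $X_C\perp\!\!\!\perp X_{\mathrm{pa}(a)}$.

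Let $U^+$ collect the sources common to $a$ and $b$, and let $U^-$ collect the other sources of $a$. Define the orthogonal projection

$$\Pi=\mathbb E[\,\cdot\mid X_{\mathrm{pa}(a)},U^-,U^+]-\mathbb E[\,\cdot\mid X_{\mathrm{pa}(a)},U^-].$$

*Claim 1: $\Pi X_u=0$ for $u\in C\setminus\{a,b\}$.* If $u\ne b'$, then $u\not\sim a$. Lemma 12(ii) makes $X_u$ independent of $(X_{\mathrm{pa}(a)},U_{(a)})$, as required.

For $u=b'$, put $S=[a,b']\subseteq H$. By the ordering, $b\notin S$. Also $a$ has no child in $S$. So $X_{b'}$, $X_{\mathrm{pa}(a)}$ and $U^-$ are functions of $X_{\mathrm{pa}(S)\setminus S}$ and the sources of $S$ other than $U^+$. By Lemma 12(i), they are jointly independent of $U^+$. Hence $\Pi X_{b'}=0$.

*Claim 2: $\mathbb E[X_b\mid X_{\mathrm{pa}(a)},U^-]=0$.* Add a childless vertex $z$ with the parents of $a$, attached to $U^-$ and to a new source. Let $X_z$ be a standard normal variable drawn from the new source. Hulls of sets of old vertices are unchanged, so Lemma 12 applies to the enlarged system. Replacing $z$ by $a$ maps $[z]$ into $[a]=\{a\}$, and $a\notin[z]$. Hence $[z]=\{z\}$.

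Suppose $z\sim b$. Replacing $z$ by $a$ shows that $[z,b]\setminus\{z\}\subseteq[a,b]$. Since $a$ has no child in $[a,b]\cup\{z\}$, we have $a\notin[z,b]$. Now $z$ and $b$ are not siblings. So a bidirected path between them in $[z,b]$ yields a path of length at least two from $a$ to $b$ within $[a,b]$, which is impossible. Thus $z\not\sim b$, and Lemma 12(ii) gives $U^-\perp\!\!\!\perp(X_{\mathrm{pa}(a)},X_b)$. The claim follows.

*Conclusion.* The variable $X_a$ is a function of $(X_{\mathrm{pa}(a)},U^-,U^+)$. By Claim 2,

$$\mathbb E[(\Pi X_a)(\Pi X_b)]=\mathbb E[X_a\,\Pi X_b]=\omega_{ab}.$$

Consider the covariance matrix of $(X_u-\Pi X_u)_{u\in C}$. By Claim 1, it agrees with $\Omega_C$, except that its $\{a,b\}$ entries are zero and two diagonal entries may be smaller. Restoring those diagonal entries shows that $I-\tau K_0$ is positive semidefinite, a contradiction. □

**Theorem 14.** *Let $\mathcal M$ be a MArG. The equality*

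$$\mathcal P_m(\mathcal D)\cap\mathcal N=\mathcal P_n(\mathcal G)\cap\mathcal N=\mathcal P_{\rm sem}(\mathcal M)$$

*holds for every hidden variable DAG with $\mathcal G^\dagger=\mathcal M$ if and only if $\mathcal M$ has no bidirected cycle.*

*Proof.* Suppose the bidirected edges form a forest. Changing the signs of coordinates turns any admissible $\Omega$ into a positive definite matrix $\tilde\Omega$ with off-diagonal entries $-|\omega_{vw}|$. Such a matrix has an entrywise nonnegative inverse. So $d=\tilde\Omega^{-1}\mathbf 1$ is positive and satisfies (3), and Theorem 9 gives the equality.

If $\mathcal M$ has a bidirected cycle, replace each bidirected edge by a hidden common parent and apply Proposition 13. □

## 7 EXAMPLES

**Example 15.** Consider repeated measurements $1\to2\to\cdots\to k$, with a separate hidden common cause for each consecutive pair. The linear SEM of $\mathcal G$ has $3k-2$ parameters. However, $[v]=\{1,\ldots,v\}$, so $\mathcal G^\dagger$ is a complete DAG. By Theorem 14, every member of $\mathcal N$ is a margin, and the dimension is $k(k+1)/2$.

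**Example 16.** Let $\mathcal G$ have the edges

$$3\leftrightarrow1\leftrightarrow2\leftrightarrow4,\qquad 2\to3,\qquad 1\to4,$$

with sources $U_{13},U_{12},U_{24}$ into which private noise is absorbed. This graph also appears in [7]. Its projection adds $3\leftrightarrow4$, closing a bidirected four-cycle.

Take a Gaussian margin, with SEM errors $\epsilon=(I-B)^TX$. Let $\mathbb E_{13}$ and $\mathbb E_{24}$ be the commuting projections that integrate out $U_{13}$ and $U_{24}$. The error $\epsilon_2=X_2$ is fixed by $\mathbb E_{13}$. The error $\epsilon_3$ is a function of $(U_{13},X_2)$ and is independent of $X_2$, so $\mathbb E_{13}\epsilon_3=\mathbb E[\epsilon_3\mid X_2]=0$. Likewise $\mathbb E_{24}$ fixes $\epsilon_1$ and annihilates $\epsilon_4$.

Each joint eigenspace of the two projections therefore carries a component of at most one of $\epsilon_2,\epsilon_3$ and at most one of $\epsilon_1,\epsilon_4$. The four resulting pairs are the bidirected edges of $\mathcal G^\dagger$. Hence $\Omega\in\mathcal K(\mathcal D)$. So Theorem 9 is exact up to the boundary here too, although Theorem 11 does not apply.

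For instance, take $B=0$, unit variances, $\omega_{12}=\omega_{13}=\omega_{24}=\rho$ and $\omega_{34}=-\rho$. This distribution is in the nested model for $|\rho|<1/\sqrt2$. It is a margin for $|\rho|<1/2$, by (3). It is not a margin for $|\rho|>1/2$, since a sum of edge blocks would have trace at least $8|\rho|>4$. By uniqueness of the parameters, it is in $\mathcal P_{\rm sem}(\mathcal G)$ only for $\rho=0$.

## 8 DISCUSSION

The SEM of the maximal arid projection has the same dimension and the same equality constraints as the Gaussian margins of the underlying DAG. Any further polynomial constraint obeyed by the linear SEM of $\mathcal G$ therefore rests on assumptions about the mechanisms. It does not follow from the graph together with normality of the observed variables.

The mechanisms constructed here are measurable but discontinuous, and we make no claim about smooth ones. We also have not determined the inequality constraints for every DAG. Outside the cases treated in Sections 6 and 7, Theorem 9 provides inner and outer bounds of equal dimension, and the exact region between them remains open.
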